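# Deep Residual Networks and Depth-Independent Initialization: A Sharp log²L Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the residual network $z^\ell=z^{\ell-1}+f(W^\ell z^{\ell-1})$ of finite width $n\ge4$, without normalization. Its weights are i.i.d. centered Gaussians whose variance does not depend on the depth $L$. We show that with $f(u)=\log(e+\mathrm{ReLU}(u))$ and He initialization, backpropagation amplifies variances by only $O(\log^2L)$, uniformly over inputs and widths. Conversely, no nonconstant Lipschitz activation achieves $o(\log^2L)$ uniformly over inputs, at any fixed width $n\ge 4$ and any fixed variance. For bounded inputs of nonnegative mean, the forward signal and the weight-gradient variances of our example are $O(L\log L)$. These two orders cannot be reduced by any such activation whose worst-case amplification is polylogarithmic.

## 1 Introduction

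The initializations of [1][2] choose the weight variance from the width alone. In a residual network [3] with identity or ReLU activation, such a choice makes gradients grow exponentially with the depth $L$.

Taki [4] analyzed two remedies for the block $z\mapsto z+f(Wz)$. One is to take $\mathrm{Var}[w]=c/(nL)$, which forces very small weights at large depth. The other is batch normalization, for which he derived a variance amplification $L/\ell$ at layer $\ell$. Both have been studied further: see [5][6] for depth scaling and [7]–[10] for normalization.

In this paper, we determine how slowly gradients can grow in this block when neither remedy is used. Let $G_L$ be the mean squared amplification through $L$ blocks, maximized over inputs and directions. Take Gaussian weights of variance $s/n$ and any width $n\ge4$. For the activation $f(u)=\log(e+\mathrm{ReLU}(u))$ and $s\le\pi e^2/2\approx11.6$, we prove
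$$G_L=O(\log^2L), \tag{1}$$
with a constant independent of the width. This range contains He's value $s=2$. For larger $s$ the growth is still polylogarithmic.

We then prove that for every nonconstant Lipschitz activation and every $s>0$,
$$\limsup_{L\to\infty}\frac{G_L}{\log^2L}>0. \tag{2}$$
So a depth-independent variance can never keep the worst-case amplification bounded, but the unavoidable growth is only $\log^2L$.

The example has a cost. For bounded inputs of nonnegative mean, our bounds on its forward signal and on its last-layer weight-gradient variance are of order $L\log L$. We show that whenever $G_L$ is polylogarithmic, both quantities are at least of this order for infinitely many $L$. No infinite-width limit is taken, and the forward and backward passes are not assumed independent.

The closest earlier work is Yang and Schoenholz [11], who treat depth-independent variances in mean field theory. They find growth $\exp(\Theta(\sqrt L))$ for tanh; see [10][12] for related results. For $\mathrm{ReLU}^\alpha$ followed by a second weight matrix, they find the power $L^{\alpha^2/((1-\alpha)(2\alpha-1))}$, and note that this exponent has minimum 4. We know of no slower rate in the literature for unnormalized residual networks with a fixed variance.

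For Taki's block, the analysis in [11] assumes an odd activation. We instead use a positive one, which makes the signal increase from block to block. He et al. [13] noted this effect as a drawback of placing ReLU before the addition. A logarithmic rectifier that vanishes at zero was proposed in [14]. By Section 3.1, no activation that vanishes at zero satisfies (1).

## 2 A Logarithmic Activation for Residual Networks

The model is
$$u^\ell=W^\ell z^{\ell-1},\qquad z^\ell=z^{\ell-1}+f(u^\ell),\qquad z^0=x\in\mathbb R^n.$$
All weights are independent $N(0,s/n)$. The activation $f$ is Lipschitz and acts coordinatewise, and $f'$ is a fixed bounded Borel version of its derivative. The Jacobian used by backpropagation is
$$J_L(x)=(I+F^LW^L)\cdots(I+F^1W^1),\qquad F^\ell=\mathrm{diag}\,f'(u^\ell).$$

We use the **normalized** inner product $\langle a,b\rangle=\frac1n\sum_i a_ib_i$ and its norm $|\cdot|$. The all-ones vector $\mathbf 1$ is then a unit vector, and the entries of $Wa$ are independent $N(0,s|a|^2)$. Define
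$$G_L=\sup_{x\in\mathbb R^n}\ \sup_{|v|=1}\ \mathbb E|J_L(x)v|^2 .$$
We write $m_\ell=|z^\ell|$, and $\mathcal F_\ell$ for the σ-field generated by $W^1,\dots,W^\ell$. For $u\sim N(0,sm^2)$, put
$$\mu(m)=\mathbb Ef(u),\qquad \nu^2(m)=\mathrm{Var}\,f(u),\qquad D(m)=\mathbb Ef'(u)^2 .$$

To compare with [4], let $\mathcal E$ be the loss and $\delta^\ell=\partial\mathcal E/\partial z^\ell$. Whenever we discuss $\mathcal E$, we take $\delta^L$ to be centered, independent of the weights, and of identity covariance, as for a random linear readout. Then $\mathbb E[(\delta_j^\ell)^2\mid\mathcal F_\ell]$ equals $\mathbb E|J_{L-\ell}(y)v|^2$, evaluated at $y=z^\ell$ with $v$ the unit vector along the $j$-th axis. Hence
$$\mathrm{Var}[\delta_j^\ell]\le G_{L-\ell},\qquad G_L\le\sup_x\sum_j\mathrm{Var}[\delta_j^0].$$
The weight gradients are $\partial\mathcal E/\partial w^\ell_{ij}=\delta_i^\ell f'(u_i^\ell)z_j^{\ell-1}$. We denote their variance, averaged over $i,j$, by $\mathcal V_{\ell,L}$.

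**Theorem 1.** *Let $f(u)=\log(e+\max(u,0))$ and $s>0$. Put*
$$\gamma=\max\Big\{2,\ 1+\tfrac1e\sqrt{2s/\pi}\Big\},\qquad \rho(x)=|x|+\langle\mathbf 1,x\rangle .$$
*There is a constant $C$, depending only on $s$, such that for all $n\ge4$, $L\ge0$, $x\in\mathbb R^n$ and $|v|=1$,*
$$\mathbb E|J_L(x)v|^2\le C\left(1+\frac{\log(1+L)}{\log(e+\rho(x))}\right)^{\gamma}.$$
*In particular, $G_L=O(\log^2L)$ when $s\le\pi e^2/2$.*

For any other $s$, the activation $u\mapsto f(u/\sqrt s)$ gives the network with $s=1$. The rate $\log^2L$ is therefore attainable at every variance.

In the proof, a block entered at norm $m$ amplifies squared norms by at most about $1+\gamma/(2m)$. We construct a function $h$ of the forward signal that shrinks by the same factor. It depends on $z$ through $\rho(z)$, which lets us also handle inputs near the ray through $-\mathbf 1$, whose norm initially decreases.

In this section constants depend only on $s$. For $m\ge1$, the symbol $\tilde O(m^{-a})$ denotes a quantity bounded by $Cm^{-a}\log^C(e+m)$. We write $\|\cdot\|_k$ for the $L^k$ norm of a random variable.

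### 2.1 Forward propagation

Fix $z$ with $m=|z|\ge1$. Write $\hat z=z/m$, $\rho=\rho(z)\in[0,2m]$ and $\xi=f(Wz)$. Here $Wz=\sqrt s\,m\,g$ for a standard Gaussian vector $g$.

We have $\xi_i=1$ if $g_i\le0$, and $\xi_i\ge\log(\sqrt s\,mg_i)$ otherwise. Therefore
$$\mu\ge\tfrac12\log m-C_0,\qquad \nu^2\ge\tfrac12(\mu-1)^2 \tag{3}$$
for some $C_0\ge0$. For every $m\ge 0$ we also have
$$1\le\xi_i\le\log(e+m)+\log(1+\sqrt s\,|g_i|). \tag{4}$$
So each fixed moment of $|\xi|$ is $\tilde O(1)$, uniformly in $n$.

Set $K=e^{4(\gamma+1)}$ and $\varepsilon=e^{-2C_0}/3$, and define
$$r(z)=K+\varepsilon\rho(z),\qquad h(z)=(\log r(z))^{-\gamma},\qquad H=\frac{h(z+\xi)}{h(z)}.$$

**Lemma 1.** *We have $\|H-1\|_5=\tilde O(m^{-1/2})$. For $m$ larger than a constant,*
$$\mathbb EH\le1-\frac{\gamma}{2m}+\tilde O(m^{-3/2}).$$

*Proof.* Split the increment $\Delta=\rho(z+\xi)-\rho(z)$ as $\Delta_1+\Delta_2$, where
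$$\Delta_1=\langle\hat z+\mathbf 1,\xi\rangle,\qquad \Delta_2=|z+\xi|-m-\langle\hat z,\xi\rangle .$$
Since $|\hat z+\mathbf 1|^2=2\rho/m$ and the $\xi_i$ are i.i.d.,
$$|\Delta_1|\le\sqrt{2\rho/m}\,|\xi|,\qquad \mathbb E\Delta_1=\frac{\mu\rho}{m},\qquad \mathrm{Var}\,\Delta_1=\frac{2\rho\nu^2}{nm}. \tag{5}$$

Let $\xi^\perp$ be the part of $\xi$ orthogonal to $z$. Then $\mathbb E|\xi^\perp|^2\ge(1-1/n)\nu^2$. We have $\Delta_2\ge0$ and
$$\frac{|\xi^\perp|^2}{2m}-\frac{|\xi|^3}{2m^2}\le\frac{|\xi^\perp|^2}{2(m+|\xi|)}\le\Delta_2\le\frac{|\xi|^2}{2m}. \tag{6}$$
The lower bound comes from $|z+\xi|^2-(m+\langle\hat z,\xi\rangle)^2=|\xi^\perp|^2$. The upper bound comes from $2m|z+\xi|\le m^2+|z+\xi|^2$.

Put $r=r(z)$, $\lambda=\log r$ and $T=\varepsilon\Delta/r$. By (5) and (6), $|T|\le|\xi|/\sqrt m+|\xi|^2/m$. Hence $\|T\|_k=\tilde O(m^{-1/2})$ for each fixed $k$. Moreover, $T$ differs from $\frac\varepsilon r(\Delta_1-\mathbb E\Delta_1)$ by a term of $L^2$ norm $\tilde O(m^{-1})$. Using $\varepsilon\rho\le r$, we obtain
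$$\mathbb ET\ge\frac{\varepsilon}{rm}\Big(\mu\rho+\frac{n-1}{2n}\nu^2\Big)-\tilde O(m^{-2}),\qquad 
\mathbb ET^2\le\frac{2\varepsilon\nu^2}{nrm}+\tilde O(m^{-3/2}).$$

Now $H=(1+\lambda^{-1}\log(1+T))^{-\gamma}$, and $H\le\lambda^\gamma=\tilde O(1)$ always holds. Use Taylor's theorem when $|T|\le1/2$, and this crude bound otherwise. This gives $|H-1|\le\tilde O(1)|T|$, which proves the first claim. It also gives
$$H\le1-\frac\gamma\lambda T+\frac{\gamma}{2\lambda}\Big(1+\frac{\gamma+1}{\lambda}\Big)T^2+\tilde O(1)|T|^3 .$$
Since $(\gamma+1)/\lambda\le1/4$, taking expectations yields
$$\mathbb EH\le1-\frac{\gamma\varepsilon}{\lambda rm}\left[\mu\rho+\Big(\frac12-\frac7{4n}\Big)\nu^2\right]+\tilde O(m^{-3/2}).$$

For $n\ge4$ the coefficient of $\nu^2$ is at least $1/16$. By (3), $\varepsilon\nu^2/16\ge K\mu$ for large $m$, so $\varepsilon$ times the square bracket is at least $\mu r$. For large $m$ we also have $\lambda\le\log(3\varepsilon m)\le2\mu$. The second claim follows. ∎

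### 2.2 Back propagation

Fix a unit vector $v$ and put $a=\langle\hat z,v\rangle$. One block sends $v$ to $v+\eta$, where
$$\eta=f'(u)\odot Wv,\qquad u=Wz,\qquad Wv=\sqrt s\big(ag+\sqrt{1-a^2}\,g'\big).$$
Here $g'$ is a standard Gaussian vector independent of $g$. For any activation this gives the identity
$$\mathbb E|v+\eta|^2=1+\frac{2a\langle\mathbf 1,v\rangle}{m}\mathbb E[u_1f'(u_1)]+\frac{a^2}{m^2}\mathbb E[u_1^2f'(u_1)^2]+(1-a^2)sD(m). \tag{7}$$

For our activation, $0\le uf'(u)\le\mathbb 1_{\{u>0\}}$ and $\int f'^2=1/e$. Bounding the Gaussian density by its maximum gives
$$sD(m)\le\frac{\sqrt{s/2\pi}}{e\,m}\le\frac{\gamma-1}{2m}. \tag{8}$$
The second term on the right of (7) is at most $|a|/m\le(1+a^2)/(2m)$. As $\gamma\ge2$, we conclude that
$$\mathbb E|v+\eta|^2\le1+\frac{\gamma}{2m}+\frac1{m^2}. \tag{9}$$

The variables $|v+\eta|^2$ and $H$ depend on the same weights. The next lemma accounts for this.

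**Lemma 2.** *For all $z\in\mathbb R^n$ and all unit $v$,*
$$\mathbb E\big[|v+\eta|^2H\big]\le1+C_1(1+|z|)^{-5/4},\qquad 
\mathbb E\Big[|v+\eta|^2H\big(\sqrt{r(z+\xi)}-\sqrt{r(z)}\big)_+\Big]\le C_1 .$$

*Proof.* For $m\ge1$ we have $|\eta_i|\le1/m+\sqrt s\,f'(u_i)|g_i'|$. For each $k>1$ the integral $\int f'^k$ is finite, so $\mathbb E|\eta_i|^k\le C_k/m$. Also
$$\big||v+\eta|^2-1\big|\le\frac1n\sum_i\big(2|v_i||\eta_i|+\eta_i^2\big),\qquad \frac1n\sum_i|v_i|\le1 .$$
Minkowski's inequality now gives $\big\||v+\eta|^2-1\big\|_{5/4}\le Cm^{-4/5}$. Write
$$\mathbb E\big[|v+\eta|^2H\big]=\mathbb E|v+\eta|^2+\mathbb EH-1+\mathbb E\big[(|v+\eta|^2-1)(H-1)\big].$$
The last term is $\tilde O(m^{-13/10})$ by Hölder's inequality and Lemma 1. The terms $\pm\gamma/(2m)$ from (9) and Lemma 1 cancel. This proves the first bound for large $m$. For bounded $m$, including $z=0$, it holds because $H$ is bounded and $|\eta|\le|Wv|$.

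For the second bound, only the event $\Delta>0$ contributes. On it $H\le1$, and the increment of $\sqrt r$ is at most $\varepsilon\Delta/(2\sqrt r)$. If $m\ge1$, this is at most $|\xi|/\sqrt m+|\xi|^2/m$ by (5) and (6). If $m\le1$, it is at most $|\xi|$, because $\rho$ is 2-Lipschitz. In both cases its second moment is bounded by (4). Since $\mathbb E|v+\eta|^4\le C$, Cauchy–Schwarz finishes the proof. ∎

*Proof of Theorem 1.* Since $f\ge1$, the mean $\langle\mathbf 1,z^\ell\rangle$ increases by at least 1 in every block. Also $m_\ell\ge|\langle\mathbf 1,z^\ell\rangle|$. So for every realization of the weights,
$$\sum_{\ell\ge0}(1+m_\ell)^{-5/4}\le2\sum_{j\ge1}j^{-5/4}.$$
Thus $\Pi_\ell=\prod_{k<\ell}\big(1+C_1(1+m_k)^{-5/4}\big)$ lies between 1 and a constant.

Put $r_\ell=r(z^\ell)$ and $M_\ell=|J_\ell(x)v|^2h(z^\ell)/\Pi_\ell$. Lemma 2 gives
$$\mathbb E[M_{\ell+1}\mid\mathcal F_\ell]\le M_\ell,\qquad \mathbb E[M_{\ell+1}\sqrt{r_{\ell+1}}\mid\mathcal F_\ell]\le M_\ell\sqrt{r_\ell}+C_1M_\ell .$$
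Therefore $\mathbb EM_L\le h(x)$ and $\mathbb E[M_L\sqrt{r_L}]\le h(x)(\sqrt{r_0}+C_1L)$.

Let $R=r_0(1+L)^2$. The function $(\log t)^\gamma/\sqrt t$ decreases on $[K,\infty)$, so
$$(\log r_L)^\gamma\le(\log R)^\gamma\big(1+\sqrt{r_L/R}\big).$$
It follows that
$$\mathbb E|J_L(x)v|^2\le C\,\mathbb E\big[M_L(\log r_L)^\gamma\big]\le C\left(\frac{\log R}{\log r_0}\right)^\gamma .$$
Finally, $\log r_0\ge c\log(e+\rho(x))$, which gives the stated bound. ∎

Gradients do not vanish either. Let $P$ be the orthogonal projection onto $\mathbf 1^\perp$. The coordinates of $\eta$ are identically distributed, so $\mathbb EP\eta=0$ and $\mathbb EPJ_L=P$. Hence $\mathbb E|J_Lv|^2\ge1$ for every unit $v\perp\mathbf 1$.

### 2.3 Weight gradients

**Corollary 1.** *In Theorem 1, let $s\le\pi e^2/2$, $|x|\le1$ and $\langle\mathbf 1,x\rangle\ge0$. For $1\le\ell\le L$,*
$$\mathbb E|z^\ell|\le C\ell\log(\ell+1),\qquad \mathrm{Var}[\delta_j^\ell]\le C\left(\frac{\log(L+1)}{\log(\ell+1)}\right)^2,$$
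$$\mathcal V_{\ell,L}\le C\ell\,\frac{\log^2(L+1)}{\log(\ell+1)}\le CL\log(L+1).$$
*Moreover, the average of $\mathbb E|\partial\mathcal E/\partial w_{ij}^\ell|$ over $i,j$ is at most $C\log(L+1)$ in every layer.*

*Proof.* By (4) and Jensen's inequality, $b_\ell=\mathbb Em_\ell$ satisfies $b_{\ell+1}\le b_\ell+\log(e+b_\ell)+C$. This first gives $b_\ell\le C(\ell+1)^2$, and substituting back gives the first bound.

Next, $\rho(z^\ell)\ge2\ell$. Theorem 1 then gives the second bound, even for $\mathbb E[(\delta_j^\ell)^2\mid\mathcal F_\ell]$. Multiplying by $\mathbb E[m_{\ell-1}^2D(m_{\ell-1})]\le Cb_{\ell-1}$, which follows from (8), gives the bound on $\mathcal V_{\ell,L}$.

For the last claim, let $u\sim N(0,sm^2)$ and split the integral at $u=m$. This gives $m\,\mathbb Ef'(u)\le C\log(e+m)$. The average in question is therefore at most $C\frac{\log(L+1)}{\log(\ell+1)}\log(e+b_{\ell-1})\le C\log(L+1)$. ∎

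Thus the amplification $L/\ell$ of [4] is replaced by $(\log L/\log\ell)^2$.

If only the largest weight-gradient variance matters, a simpler activation matches the linear order of batch normalization. Take $f=2+\tanh$ and the same inputs. Then $\ell\le m_\ell\le3\ell+1$, $\mathbb E[uf'(u)]=0$, $|uf'(u)|\le1$ and $\int f'^2=4/3$. By (7), block $k+1$ amplifies by at most $1+\kappa/k+1/k^2$ for $k\ge1$, where $\kappa=\frac43\sqrt{s/2\pi}$. Hence $\mathcal V_{\ell,L}\le C\ell(L/\ell)^\kappa$, which is at most $CL$ when $s\le9\pi/8$.

## 3 General Activation Functions

We now show that the three orders $\log^2L$, $L\log L$ and $L\log L$ cannot be improved. Put $\Gamma_L=\max_{0\le k\le L}G_k\ge1$. In this section constants may depend on $f$, $n$ and $s$.

**Theorem 2.** *Let $f$ be Lipschitz and nonconstant, let $s>0$, and let $n\ge4$.*

1. *For all large $L$, $\Gamma_L\ge c\,(\log L/\log\log L)^2$.*
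2. *$\limsup_{L\to\infty}G_L/\log^2L>0$.*
3. *If $G_L=O(\log^bL)$ for some $b$, then for every input $x$,*
$$\limsup_{L\to\infty}\frac{\mathbb E|z^L|}{L\log L}>0,\qquad \limsup_{L\to\infty}\frac{\mathcal V_{L,L}}{L\log L}>0 .$$

The proof combines two constraints. A quickly growing forward signal forces a large gradient, because moving the input forward by one block has the same effect in law as adding a block. A slowly growing signal also forces a large gradient, because a block entered at norm $m$ expands areas at a rate of at least $c/m$.

We will use the following fact. For each $m_*>0$ there is $c>0$ with
$$D(m)\ge c/m,\qquad \nu^2(m)\ge c/m\qquad(m\ge m_*). \tag{10}$$
Indeed, up to the factor $(2\pi s)^{-1/2}$, the quantities $mD(m)$ and $m\nu^2(m)$ are
$$\int f'(u)^2e^{-u^2/2sm^2}du\qquad\text{and}\qquad\min_a\int(f(u)-a)^2e^{-u^2/2sm^2}du .$$
Both are positive and nondecreasing in $m$.

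### 3.1 Forward propagation

**Lemma 3.** *For all $x,y,k$ and $L$,*
$$\mathbb E|z^k(y)-z^k(x)|^2\le G_k|y-x|^2,\qquad \mathbb E|z^L(0)|\le|f(0)|\sum_{k<L}\sqrt{G_k}.$$

*Proof.* We use the chain rule of [15]. If $f$ is Lipschitz and $u(t)$ is absolutely continuous, then $(f\circ u)'=f'(u)u'$ almost everywhere, for any finite version of $f'$. Applying it coordinatewise in each block gives
$$z^k(y)-z^k(x)=\int_0^1J_k\big(x+t(y-x)\big)(y-x)\,dt .$$
Jensen's inequality proves the first claim.

Next, $z^1(0)=f(0)\mathbf 1$, and the blocks are identically distributed. So $z^{k+1}(0)$ has the law of $z^k(f(0)\mathbf 1)$. The first claim gives $\mathbb E|z^{k+1}(0)|\le\mathbb E|z^k(0)|+|f(0)|\sqrt{G_k}$. Sum over $k$. ∎

#### Activations with $f(0)=0$

In this case $z^k(0)=0$. Choose $x\perp\mathbf 1$ with $|x|=2$. Lemma 3 gives $\mathbb Em_k^2\le4\Gamma_L$ for $k\le L$. The process $Pz^k$ is a martingale, and
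$$\mathbb E|Pz^{k+1}|^2=\mathbb E|Pz^k|^2+(1-1/n)\,\mathbb E\nu^2(m_k).$$
In particular $\mathbb Em_k\ge|\mathbb EPz^k|=2$. By Hölder's inequality,
$$1\le\mathbb E[m_k;\,m_k\ge1]\le\mathbb E[m_k^{-1};\,m_k\ge1]^{1/3}(4\Gamma_L)^{2/3}.$$
So (10) gives $\mathbb E\nu^2(m_k)\ge c\Gamma_L^{-2}$. Summing over $k<L$ gives $4\Gamma_L\ge cL\Gamma_L^{-2}$, that is,
$$\Gamma_L\ge cL^{1/3}.$$
This proves parts 1 and 2 in this case, and shows that the hypothesis of part 3 cannot hold. From now on, assume $f(0)\ne0$.

### 3.2 Back propagation

By (7), a vector parallel to $z$ need not be amplified at the rate $D(m)$. Every plane, however, contains a vector orthogonal to $z$. We therefore follow the area spanned by two vectors, a standard device for products of random matrices [16]. The required inequality is proved in the Appendix.

**Lemma 4.** *For $n\ge4$ there are $p\in(1/2,1)$ and $c>0$, depending only on $n$, with the following property. Let $a,b\in\mathbf 1^\perp$ be orthonormal, let $X,Y\in\mathbf 1^\perp$, and let $\sigma$ be a uniformly random permutation of the coordinates. Then*
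$$\mathbb E_\sigma\big\|(a+\sigma X)\wedge(b+\sigma Y)\big\|^p\ge1+c\min(|X|^2,1).$$

Here $\|X\wedge Y\|^2=|X|^2|Y|^2-\langle X,Y\rangle^2$.

**Lemma 5.** *Let $S_L=\sum_{\ell<L}D(m_\ell)$. There are constants $\beta>0$ and $\theta>1$ such that, for every input and every $L$,*
$$\mathbb Ee^{-\beta S_L}\ge\Gamma_L^{-\theta}.$$

*Proof.* Fix orthonormal $v_1,v_2\in\mathbf 1^\perp$, and put $A_\ell=\|PJ_\ell v_1\wedge PJ_\ell v_2\|$. Then $A_0=1$, and $\mathbb EA_L\le\Gamma_L$ by Cauchy–Schwarz. We claim that
$$\mathbb E[A_{\ell+1}^p\mid\mathcal F_\ell]\ge A_\ell^p\,e^{c_1D(m_\ell)}. \tag{11}$$

Condition on $\mathcal F_\ell$. We may assume $A_\ell>0$. The plane spanned by $J_\ell v_1$ and $J_\ell v_2$ then has a basis $y_1,y_2$ such that $y_1\perp z^\ell$ and $Py_1,Py_2$ are orthonormal. Write $u=u^{\ell+1}$ and $\eta^j=f'(u)\odot W^{\ell+1}y_j$. Then
$$A_{\ell+1}/A_\ell=\big\|(Py_1+P\eta^1)\wedge(Py_2+P\eta^2)\big\|.$$
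The rows of $W^{\ell+1}$ are i.i.d., so the law of $(P\eta^1,P\eta^2)$ is invariant under a common permutation of coordinates. Lemma 4 gives
$$\mathbb E(A_{\ell+1}/A_\ell)^p\ge1+c\,\mathbb E\min(|P\eta^1|^2,1).$$

Since $y_1\perp z^\ell$, the vector $W^{\ell+1}y_1$ is independent of $u$. Its entries have variance $s|y_1|^2\ge s$. Given $u$, the difference $\eta_1^1-\eta_2^1$ is therefore a centered Gaussian of variance at least $sf'(u_1)^2$. Also $|P\eta^1|^2\ge(\eta_1^1-\eta_2^1)^2/(2n)$. As $f'$ is bounded, we get $\mathbb E\min(|P\eta^1|^2,1)\ge cD(m_\ell)$. As $D$ is bounded, (11) follows.

Thus $A_\ell^pe^{-c_1S_\ell}$ is a submartingale. Because $p<1$, Hölder's inequality gives
$$1\le\mathbb E\big[A_L^pe^{-c_1S_L}\big]\le\Gamma_L^p\,\big(\mathbb Ee^{-c_1S_L/(1-p)}\big)^{1-p}.$$
Take $\beta=c_1/(1-p)$ and $\theta=p/(1-p)$. ∎

### 3.3 Limitation of improvement

To use Lemma 5, we must show that a slowly growing signal makes $S_L$ large with high probability. We divide the layers into stages and use Lemma 3 to restart the forward estimate at each stage.

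**Lemma 6.** *Fix $b\ge1$, and let $L$ be sufficiently large. Suppose that $\Gamma_L\le(\log L)^b$, and that $\mathbb E|z^k(0)|\le ka_k$ for $1\le k\le L$, where $a_k>0$ is nondecreasing. Let $q$ be the least even integer that is at least $(\log L)^{2b\theta+4}$. Put*
$$t_j=q^{2j},\qquad N=\Big\lfloor\frac{\log L}{2\log q}\Big\rfloor .$$
*Then*
$$\sum_{j=1}^N\min\Big(1,\frac{\log q}{a_{t_j}}\Big)\le C_b\log\log L. \tag{12}$$
*Neither $C_b$ nor the threshold for $L$ depends on the sequence $(a_k)$.*

*Proof.* Run the network from $x=0$. If $\Lambda$ is the Lipschitz constant of $f$, then
$$\mathbb E|z+f(Wz)-f(0)\mathbf 1|\le(1+\Lambda\sqrt s)|z|.$$
Since $f(0)\ne0$, Markov's inequality provides $m_*>0$ such that
$$\mathbb P(m_{\ell+1}<m_*\mid\mathcal F_\ell)\le\tfrac14\qquad\text{whenever }m_\ell<m_*. \tag{13}$$

Fix $1\le j\le N$, and abbreviate $t=t_{j-1}$ and $\alpha=a_{t_j}$. The event $\mathcal A_j=\{m_t\le\sqrt q\,t\alpha\}$ belongs to $\mathcal F_t$ and fails with probability at most $q^{-1/2}$. Note that $\Gamma_L\le q$. On $\mathcal A_j$, the Markov property and Lemma 3 give, for $qt\le\ell\le t_j$,
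$$\mathbb E[m_\ell\mid\mathcal F_t]\le\mathbb E|z^{\ell-t}(0)|+\sqrt{\Gamma_L}\,m_t\le\ell\alpha+qt\alpha\le2\ell\alpha .$$

For integers $i$ with $qt\le i<t_j/2$, put $B_i=6i\alpha$. On $\mathcal A_j$, both $m_{2i}$ and $m_{2i+1}$ have conditional mean at most $B_i$. Each therefore exceeds $8B_i$ with conditional probability at most $1/8$. Together with (13), this shows that at least one of them lies in $[m_*,8B_i]$ with conditional probability at least $1/2$.

Summing over these $i$, define
$$U_j=\sum_i\min\big(D(m_{2i})+D(m_{2i+1}),\,B_i^{-1}\big),\qquad \tau_j=\sum_iB_i^{-1}\ge\frac{\log(q/2)}{6\alpha}.$$
Then $0\le U_j\le\tau_j$. By (10), $\mathbb E[U_j\mid\mathcal F_t]\ge c\tau_j$ on $\mathcal A_j$. Convexity gives $e^{-\beta U_j}\le1-(1-e^{-\beta\tau_j})U_j/\tau_j$. Hence, on $\mathcal A_j$,
$$\mathbb E[e^{-\beta U_j}\mid\mathcal F_t]\le\exp\Big(-c\min\Big(1,\frac{\log q}{a_{t_j}}\Big)\Big).$$

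Each $U_j$ is $\mathcal F_{t_j}$-measurable, and $\sum_jU_j\le S_L$. Apply the last bound successively to $\prod_j\mathbb 1_{\mathcal A_j}e^{-\beta U_j}$. With Lemma 5, this gives
$$(\log L)^{-b\theta}\le\mathbb Ee^{-\beta S_L}\le Nq^{-1/2}+\exp\Big(-c\sum_{j=1}^N\min\Big(1,\frac{\log q}{a_{t_j}}\Big)\Big).$$
The term $Nq^{-1/2}$ is at most $(\log L)^{-b\theta-1}$, which is less than half of the left side for large $L$. Taking logarithms proves (12). ∎

*Proof of Theorem 2.*

**Part 1.** We may assume $\Gamma_L\le\log^2L$. By Lemma 3, Lemma 6 applies with $b=2$ and the constant sequence $a_k=|f(0)|\sqrt{\Gamma_L}$. Since $N$ is of order $\log L/\log\log L$, the minimum in (12) cannot equal 1 for large $L$. Hence
$$\frac{N\log q}{|f(0)|\sqrt{\Gamma_L}}\le C\log\log L .$$
Now use $N\log q\ge\frac14\log L$.

**Part 3.** After increasing $b$, we have $\Gamma_L\le(\log L)^b$ for all large $L$. Suppose that $\mathbb E|z^k(0)|=o(k\log k)$. For any $\epsilon>0$, Lemma 6 then applies with $a_k=\max(C_\epsilon,\epsilon\log k)$ for a suitable $C_\epsilon$.

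For large $L$ we have $a_{t_j}=2\epsilon j\log q$ for all $j\ge1$. The left side of (12) becomes
$$\sum_{j=1}^N\min\Big(1,\frac1{2\epsilon j}\Big)=\Big(\frac1{2\epsilon}+o(1)\Big)\log\log L .$$
This contradicts (12) when $\epsilon<1/(2C_b)$. So the first assertion holds at $x=0$.

It extends to every input, because Lemma 3 gives $\mathbb E|z^L(x)|\ge\mathbb E|z^L(0)|-\sqrt{G_L}\,|x|$. The second assertion follows from (10), since
$$\mathcal V_{L,L}=\mathbb E\big[m_{L-1}^2D(m_{L-1})\big]\ge c\,(\mathbb Em_{L-1}-1).$$

**Part 2.** If $G_L=o(\log^2L)$, Lemma 3 gives $\mathbb E|z^L(0)|=o(L\log L)$. This contradicts part 3. ∎

## 4 Discussion

For the block $z+f(Wz)$ with identically distributed Gaussian layers and width at least 4, the best worst-case amplification over nonconstant Lipschitz activations is $O(\log^2L)$ and is not $o(\log^2L)$. One monotone activation attains this rate for all $0<s\le\pi e^2/2$. This extends the insensitivity to initialization studied in [4] to weights that do not shrink with depth.

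The mechanism is a large common drift in the forward signal. By Lemma 3, the outputs of our example at two fixed inputs differ by only $O(\log L)$ in root mean square. By Theorem 2, their expected size reaches order $L\log L$. A readout would presumably need to subtract this common part. Our results concern initialization, and we make no claim about training.

Three questions remain open.

- Parts 1 and 2 of Theorem 2 concern the worst input, with constants that depend on the width. We do not know whether the rate $\log^2L$ is also necessary at each fixed input.
- We do not know whether an activation with larger $G_L$ can make the weight-gradient variance $o(L)$ in all layers at once.
- The lower bound uses identically distributed blocks, and we have not treated variances that change from layer to layer.

## Appendix

We prove Lemma 4. The symmetric group acts on $V=\mathbf 1^\perp$ and on $\Lambda^2V$. Both representations are irreducible over $\mathbb C$ [17, Proposition 3.12]. For $n\ge4$ they are nontrivial and not isomorphic. Indeed, their dimensions differ when $n\ge5$, and for $n=4$ a transposition has traces $1$ and $-1$.

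By Schur orthogonality, their matrix coefficients have mean zero, and the coefficients of one are orthogonal to those of the other. Within either representation, of dimension $d$,
$$\mathbb E_\sigma\langle\sigma x,y\rangle\langle\sigma x',y'\rangle=\langle x,x'\rangle\langle y,y'\rangle/d .$$

Put $\omega=a\wedge b$ and $Q=|X|^2+|Y|^2$, and let
$$\Theta=\sigma X\wedge b+a\wedge\sigma Y+\sigma(X\wedge Y),\qquad \Phi=\|\omega+\Theta\| .$$
We must bound $\mathbb E\Phi^p$ from below. The orthogonality relations give $\mathbb E\Theta=0$ and
$$\mathbb E\|\Theta\|^2=\frac{n-2}{n-1}Q+\|X\wedge Y\|^2,\qquad 
\mathbb E\langle\omega,\Theta\rangle^2=\frac{Q}{n-1}+\binom{n-1}{2}^{-1}\|X\wedge Y\|^2 .$$
Since $n\ge4$, it follows that
$$\mathbb E\langle\omega,\Theta\rangle^2\le\tfrac12\mathbb E\|\Theta\|^2,\qquad \mathbb E\|\Theta\|^2\ge\tfrac23|X|^2. \tag{14}$$

Set $B=(2\cdot n!)^2$ and $p=1-1/(16B)$. If $\Phi>B$ for some permutation, then $\mathbb E\Phi^p\ge\sqrt B/n!=2$, and we are done.

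Otherwise $\Phi\le B$ for all permutations. We have $|1+\langle\omega,\Theta\rangle|\le\Phi$ and
$$\Phi^2-(1+\langle\omega,\Theta\rangle)^2=\|\Theta\|^2-\langle\omega,\Theta\rangle^2 .$$
Hence $\Phi\ge1+\langle\omega,\Theta\rangle+(\|\Theta\|^2-\langle\omega,\Theta\rangle^2)/(2B)$. By (14),
$$\mathbb E\Phi\ge1+\frac{\mathbb E\|\Theta\|^2}{4B}.$$

Convexity of $t\mapsto t^{p-1}$ gives, for $t\ge0$,
$$t^p\ge t\big(1-(1-p)(t-1)\big)=1+p(t-1)-(1-p)(t-1)^2 .$$
Apply this with $t=\Phi$, and use $|\Phi-1|\le\|\Theta\|$. We obtain
$$\mathbb E\Phi^p\ge1+\Big(\frac{p}{4B}-\frac1{16B}\Big)\mathbb E\|\Theta\|^2\ge1+\frac{|X|^2}{24B}.$$
This proves Lemma 4 with $c=1/(24B)$. ∎
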